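# A Separation Law of Membership Privacy between Networks of Any Two Depths

Claude

*Autonomous unpublished manuscript*

## Abstract

A network exhibits *confidence collapse* when all of its training samples receive the same absolute confidence score. One known member then lets an attacker recognize every other member. Collapse is known to separate one-layer from two-layer networks, and we ask whether it also separates depth $L$ from depth $L+1$. We answer this question for globally max-margin leaky ReLU networks of any width, trained on $n$ samples of a Gaussian mixture in $\mathbb R^d$. We prove two results: a) collapse has a sharp threshold at $d=\tau_L\,n\log n$ with an explicit constant $\tau_L$, and the same constant determines the attacker's false-positive rate below the threshold; b) for every leaky slope $0<\alpha<1$ we have $\tau_1>\tau_2>\tau_3>\cdots$, whereas for ReLU the constants stop decreasing at depth two. With random labels, $\tau_L$ tends to the ReLU value if and only if $\alpha\le 1/3$. The main tool is a leave-one-out argument for global minimizers that needs neither convexity nor uniqueness.

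## 1 Introduction

In a membership inference attack, an adversary queries a trained model to decide whether a given sample was used in training (Shokri et al., 2017). The simplest attacks look only at the confidence score of the sample (Salem et al., 2019). To choose an architecture for sensitive data, one would like to know how their success depends on that architecture.

Anonymous (n.d.) proved a result of this kind. On nearly orthogonal data, two-layer ReLU networks give all members the same absolute confidence, so an attacker who knows the score of one member makes no errors. For one-layer networks, that work exhibits a four-point dataset on which the scores differ.

This separation has two possible explanations: privacy may be lost once, when the model becomes nonlinear, or it may be lost again with every layer. We therefore ask:

> *On a typical dataset, does a network with $L+1$ layers leak more membership privacy than a network with $L$ layers?*

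The answer depends on the activation. The first explanation is correct for ReLU, and the second is correct for every leaky ReLU.

### 1.1 Our Main Research Results

**Threat model.** We keep the attacker of Anonymous (n.d.), who sees the confidence scores of one planted member and of the target $x$. The attacker declares $x$ a member when $|\Phi(x)|$ lies in a chosen interval.

**Definition 1** (privacy-preservation region; Anonymous, n.d.)**.** *Let $\gamma$ and $\Gamma$ be the smallest and largest values of $|\Phi|$ on the training set $X$. Then $R(X,\Phi):=\{x:\gamma\le|\Phi(x)|\le\Gamma\}$.*

For a test distribution $\mathcal D$, the mass $\Pr_{\mathcal D}(R(X,\Phi))$ is the smallest false-positive rate of an attack with full recall.

**Theorems 1–3 (informal).** *Let $\Phi$ be a max-margin network of depth $L$, trained on Gaussian data with $d\gg n$. With high probability,*
$$\Pr_{\mathcal D}(R(X,\Phi))=\begin{cases}0,& d\ge(\tau_L+\varepsilon)\,n\log n,\\ \exp\!\big(-(1+o(1))\,d/(\tau_Ln)\big),& d\le(\tau_L-\varepsilon)\,n\log n.\end{cases}$$
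*For leaky ReLU, $\tau_L$ is strictly decreasing in $L$. For ReLU, $\tau_1>\tau_2=\tau_3=\cdots$.*

For random labels and leaky slope $\alpha$, the first three constants are
$$\tau_1=2,\qquad \tau_2=1+\frac{4\alpha^2}{(1+\alpha^2)^2},\qquad \tau_3=1+\frac{16\alpha^4}{1+14\alpha^4+\alpha^8}.$$

### 1.2 Our Analytical Techniques

**Two samples.** In high dimension, the optimal network is close on average to the optimal network for two points in the plane. We solve this two-point problem exactly at every depth and width. Its optimality conditions are the message-passing equations of an Ising chain with one site per layer. The output layer is a boundary whose influence on the first layer weakens with depth, and this produces the constants $\tau_L$.

**All samples.** Collapse concerns every member, so closeness on average is not enough. The usual remedy is to show that deleting one sample barely moves the minimizer, which is not available in our nonconvex problem. We instead control all near-minimizers of each leave-one-out problem together. If one of them could correlate with a fresh sample, then appending a pure-noise feature to the data would noticeably lower the optimal norm. A calculation with the Wishart density shows that it does not.

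## 2 Related Works

**Provable membership inference.** Vardi, Yehudai and Shamir (2022) showed that nearly orthogonal samples all lie on the margin of a two-layer ReLU network, and Frei et al. (2023) treated two-layer leaky ReLU networks. Anonymous (n.d.) and Smorodinsky et al. (2024) derived membership inference attacks from this phenomenon. The latter also report experiments in moderate dimension and with deeper networks. These theorems cover every KKT point, but they concern two layers and require $d\gtrsim n^2\log n$ for Gaussian data. We treat global minimizers, for which we obtain the exact threshold at every depth. Tan et al. (2022) relate membership inference to the number of parameters in linear regression.

**Support vector proliferation.** For linear classifiers, confidence collapse is studied under this name (Muthukumar et al., 2021; Hsu et al., 2021; Wang & Thrampoulidis, 2022). Ardeshir et al. (2021) found the threshold $2n\log n$ for isotropic Gaussian data, which is our case of one layer and random labels. Our Eq. 11 is a nonlinear form of the leave-one-out criterion of Hsu et al. The subsampling step in Appendix D follows Ardeshir et al.

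**Minimum-norm deep networks.** Ergen and Pilanci (2021) describe optimal deep ReLU networks on whitened data. Súkeník et al. (2023) prove deep neural collapse for two classes in an unconstrained features model. Our width reduction by Carathéodory's theorem follows Jacot et al. (2022).

**Leave-one-out analysis.** The cavity method comes from spin glass theory (Mézard et al., 1987), and El Karoui et al. (2013) applied leave-one-out arguments to convex regression. Asgari et al. (2025) study nonconvex risks that depend on boundedly many projections, using the Kac–Rice formula. We are not aware of an earlier version of our noise-feature argument (Lemma 3).

## 3 Preliminaries

**Notations and problem settings.** Fix a slope $\alpha\in[0,1)$, a signal strength $\kappa\ge0$ and a depth $L\ge1$. With $\sigma(t)=\max\{t,\alpha t\}$, the confidence score is
$$\Phi(x)=W_L\,\sigma(W_{L-1}\cdots\sigma(W_1x))\in\mathbb R .$$
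There are no biases, even when $L=1$. The hidden widths are arbitrary integers at least $2$ and may depend on $n$.

Members $(x_i,y_i)$, $i\in[n]$, and non-members are drawn independently from the distribution $\mathcal D$ given by
$$x=y\mu+\xi,\qquad y\sim\mathrm{Unif}\{\pm1\},\qquad \xi\sim N(0,I_d/d),\qquad \|\mu\|^2=\kappa/n,$$
with $y$ and $\xi$ independent. The case $\kappa=0$ is that of random labels.

We let $n\to\infty$ with $d/n\to\infty$, and write
$$\delta=\sqrt{n/d},\qquad \beta=\max\{1,\delta\sqrt{\log n}\}.$$
"With high probability" (w.h.p.) means with probability tending to one. Constants $C$ depend only on $(\alpha,\kappa,L)$. All $o(\cdot)$ terms are uniform in the widths, the sample index and the choice of minimizer.

**Max-margin networks.** A *max-margin network* is any global minimizer of
$$\min\ \sum_{\ell=1}^L\|W_\ell\|_F^2\quad\text{s.t.}\quad y_i\Phi(x_i)\ge1\quad\forall i\in[n].\tag{1}$$
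This problem describes optimal logistic-loss classifiers as weight decay vanishes (Wei et al., 2019). Its KKT points describe the limits of gradient flow (Lyu & Li, 2020). Every minimizer has $\gamma=1$, since it could otherwise be scaled down.

**Confidence collapse.** We say that collapse occurs if $\Gamma=\gamma$. Its threshold involves the following constants.

**Definition 2** (threshold constants)**.** *Let $\chi(h)=\operatorname{artanh}(\alpha\tanh h)$. For $L\ge2$, let $(F_\ell,H_\ell)_{\ell=1}^{L-1}$ be the nonnegative solution of*
$$F_{\ell+1}=\chi(2F_\ell+H_\ell),\qquad H_\ell=\chi(2H_{\ell+1}+F_{\ell+1})\qquad(1\le\ell\le L-2)\tag{2}$$
*with $F_1=\frac14\log(1+\kappa)$ and $H_{L-1}=\operatorname{artanh}\alpha$. Put $m_L=\tanh(2H_1)$ and $m_1=1$. Define*
$$p=\frac{1-m_L}2,\qquad q=\frac{1+m_L}2,\qquad \tau_L=2\big(p^2+(1+\kappa)q^2\big)=1+m_L^2+\frac\kappa2(1+m_L)^2 .$$

Appendix A shows that the solution exists and is unique.

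## 4 Networks of Every Depth Provably Leak Membership Privacy

We first determine the range of the members' confidence scores. We then compute the probability that a non-member falls in this range.

### 4.1 Confidence Collapse on $L$-Layer Networks

**Theorem 1.** *Let $\lambda=\sqrt{\tau_L\,n\log n/d}$. There is a constant $w=w(\alpha,\kappa,L)>0$ such that, w.h.p., every max-margin network satisfies*
$$\Gamma=\max\{1,\ 1+w(\lambda-1)+o(1+\lambda)\}.$$
*In particular, for fixed $\varepsilon>0$, w.h.p. every max-margin network collapses if $d\ge(\tau_L+\varepsilon)n\log n$, and none does if $d\le(\tau_L-\varepsilon)n\log n$.*

The theorem rests on two propositions. Let $\mathcal G$ be the class of maps
$$g(z)=W_L\sigma(\cdots W_2\sigma(z)),\qquad \|W_\ell\|_F\le1 .$$
These maps are $1$-Lipschitz. For $L=1$, the class contains only the identity on $\mathbb R$.

Call $(g,a,b)$ a *feasible triple* if $g\in\mathcal G$, $g(a)\ge1$ and $g(b)\le-1$. With $u=(a+b)/2$ and $v=(a-b)/2$, its *cost* is
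$$\mathcal C(a,b)=\|u\|^2+\frac{\|v\|^2}{1+\kappa}.$$

**Proposition 1** (two samples)**.** *There are $c_*>0$, $w\in(0,1]$ and a Lipschitz function $\Psi:\mathbb R^2\to\mathbb R$, depending only on $(\alpha,\kappa,L)$, with the following properties.*

*a) The minimum cost of a feasible triple is $c_*$.*

*b) For every $\varepsilon>0$ there is $\varepsilon'>0$, independent of the widths, such that each feasible triple of cost at most $c_*+\varepsilon'$ satisfies*
$$\Big|\,y\,g\Big(\zeta_1u+y\,\frac{\kappa+\zeta_2}{1+\kappa}\,v\Big)-\Psi(\zeta)\Big|\le\varepsilon(1+\|\zeta\|)\qquad\forall\,\zeta\in\mathbb R^2,\ y=\pm1.\tag{3}$$
*Moreover, any two such triples with the same $g$ have vectors $u$ within distance $\varepsilon$.*

*c) For all $\zeta$ we have $|\Psi(\zeta)|\le1+w(p|\zeta_1|+q|\zeta_2|-1)$. When $0\le\zeta_1\le\zeta_2$, the value $\Psi(\zeta)$ equals the right side. If $\kappa>0$, then $w<1$.*

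The second proposition expresses the confidence of each member through two linear statistics of the data.

**Proposition 2** (all samples)**.** *Let*
$$\zeta^{(i)}=\Big(\sum_{j\ne i}\langle x_j,\xi_i\rangle,\ \ y_i\sum_{j\ne i}y_j\langle x_j,\xi_i\rangle\Big).$$
*W.h.p., every max-margin network satisfies $y_i\Phi(x_i)=\max\{1,\Psi(\zeta^{(i)})+o(\beta)\}$ for all $i\in[n]$.*

The error term lies inside the maximum, so this approximate formula can yield exact collapse.

#### 4.1.1 Proof sketch of Theorem 1 and Propositions 1 and 2

**Step 1.** We describe the hidden representations of two samples by two numbers and bound how each layer can change them. The bound is a product of $2\times2$ matrices, whose maximizer solves Eq. 2. The equality case gives Proposition 1.

**Step 2.** We rewrite Eq. 1 in terms of the first-layer preactivations $Z$. It becomes the minimization of $\operatorname{tr}(ZK^{-1}Z^T)$, where $K$ is the Gram matrix, over a nonconvex set that does not depend on the inputs.

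**Step 3.** Proposition 1 shows that every near-minimizer is nearly constant on each class in mean square. The noise-feature argument shows that the remainder has a negligible effect on every individual sample. This gives Proposition 2.

**Step 4.** Given the other samples, $p\zeta^{(i)}_1+q\zeta^{(i)}_2$ is Gaussian with variance about $\tau_Ln/(2d)$. Its maximum over $i$ is about $\lambda$, which gives Theorem 1.

The complete proofs are in Appendices B, C and D.

### 4.2 Vulnerability of $L$-Layer Networks to Membership Inference Attacks

**Theorem 2.** *Fix $\varepsilon>0$. W.h.p., every max-margin network satisfies the following.*

*a) If $d\ge(\tau_L+\varepsilon)n\log n$, then $\Pr_{\mathcal D}(R(X,\Phi))=0$.*

*b) If $d\le(\tau_L-\varepsilon)n\log n$, then $\Pr_{\mathcal D}(R(X,\Phi))=\exp\big(-(1+o(1))\,d/(\tau_Ln)\big)$.*

*c) If $\kappa>0$, its test error is $o(1)$.*

Suppose the attacker is evaluated on the $n$ members and on $n$ fresh non-members. In case a), comparison with the planted member has precision and recall one. In case b), $n\Pr_{\mathcal D}(R)\to\infty$, so w.h.p. every choice of interval makes an error. Thus $\tau_Ln\log n$ is also the threshold for perfect privacy leakage. By c), this leakage occurs in networks that generalize.

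**Proof sketch.** On a fresh sample, $y\Phi(x)$ is close to $\Psi(\zeta)$ for a two-dimensional Gaussian $\zeta$, outside an event of negligible probability. Proposition 1c) reduces the mass of $R$ to a Gaussian tail. The complete proof is in Appendix D.

## 5 Shallower Networks Leak Less Membership Privacy

It remains to compare the constants across depths.

**Theorem 3.** *a) If $\alpha=0$, then $\tau_1=2+2\kappa$, and $\tau_L=1+\kappa/2$ for all $L\ge2$.*

*b) If $0<\alpha<1$, then $\tau_L>\tau_{L+1}>1+\kappa/2$ for all $L\ge1$.*

*c) If $\kappa=0$, then $\lim_{L\to\infty}\tau_L=1$ if and only if $\alpha\le1/3$.*

**Corollary 1** (separation law)**.** *Let $0<\alpha<1$ and $L<L'$. Suppose $d/(n\log n)$ converges to a number in the nonempty interval $(\tau_{L'},\tau_L)$. Then w.h.p., on the same training set, every max-margin network of depth $L'$ has $\Pr_{\mathcal D}(R)=0$, and every one of depth $L$ has $\Pr_{\mathcal D}(R)>0$.*

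The corollary follows from Theorems 2 and 3. It holds even if the shallower network is far wider and has more parameters. Below both thresholds, the deeper network has a strictly larger exponent in Theorem 2b).

**Proof sketch.** The map $\chi$ is increasing and concave, so Eq. 2 obeys a comparison principle. Adding a layer lowers the value of $H_{L-1}$ and hence lowers $H_1$. Far from the output, a positive constant solution must satisfy $h=\chi(3h)$, which is possible exactly when $3\alpha>1$. The complete proof is in Appendix A.

## 6 Discussions and Conclusion

**Limitation.** We analyze global minimizers of Eq. 1. Gradient flow can stop at other KKT points (Vardi, Shamir & Srebro, 2022), and we make no claim about those. Our data are Gaussian with balanced classes, and the depth is fixed as $n$ grows. The separation concerns perfect leakage and the exponent of the false-positive rate; the rate itself tends to zero at every depth. For ReLU, depth might still affect lower-order terms of the threshold. We report no experiments.

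In this setting, the separation between one and two layers is the first step of an infinite hierarchy. Each additional leaky ReLU layer lowers the dimension at which membership is perfectly exposed, while a single ReLU layer already reaches the lowest threshold in the family.

## References

Anonymous. A separation law of membership privacy between one- and two-layer networks. Manuscript under review, n.d.

N. Ardeshir, C. Sanford, and D. Hsu. Support vector machines and linear regression coincide with very high-dimensional features. *NeurIPS*, 2021.

K. Asgari, A. Montanari, and B. Saeed. Local minima of the empirical risk in high dimension: General theorems and convex examples. arXiv:2502.01953, 2025.

H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.*, 22, 1976.

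N. El Karoui, D. Bean, P. Bickel, C. Lim, and B. Yu. On robust regression with high-dimensional predictors. *PNAS*, 110, 2013.

T. Ergen and M. Pilanci. Revealing the structure of deep neural networks via convex duality. *ICML*, 2021.

S. Frei, G. Vardi, P. Bartlett, N. Srebro, and W. Hu. Implicit bias in leaky ReLU networks trained on high-dimensional data. *ICLR*, 2023.

D. Hsu, V. Muthukumar, and J. Xu. On the proliferation of support vectors in high dimensions. *AISTATS*, 2021.

A. Jacot, E. Golikov, C. Hongler, and F. Gabriel. Feature learning in $L_2$-regularized DNNs: Attraction/repulsion and sparsity. *NeurIPS*, 2022.

M. A. Krasnosel'skii. *Positive Solutions of Operator Equations*. Noordhoff, 1964.

K. Lyu and J. Li. Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*, 2020.

M. Mézard, G. Parisi, and M. Virasoro. *Spin Glass Theory and Beyond*. World Scientific, 1987.

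V. Muthukumar, A. Narang, V. Subramanian, M. Belkin, D. Hsu, and A. Sahai. Classification vs regression in overparameterized regimes: Does the loss function matter? *JMLR*, 22, 2021.

A. Salem, Y. Zhang, M. Humbert, P. Berrang, M. Fritz, and M. Backes. ML-Leaks: Model and data independent membership inference attacks and defenses on machine learning models. *NDSS*, 2019.

R. Shokri, M. Stronati, C. Song, and V. Shmatikov. Membership inference attacks against machine learning models. *IEEE S&P*, 2017.

G. Smorodinsky, G. Vardi, and I. Safran. Provable privacy attacks on trained shallow neural networks. arXiv:2410.07632, 2024.

P. Súkeník, M. Mondelli, and C. Lampert. Deep neural collapse is provably optimal for the deep unconstrained features model. *NeurIPS*, 2023.

J. Tan, B. Mason, H. Javadi, and R. Baraniuk. Parameters or privacy: A provable tradeoff between overparameterization and membership inference. *NeurIPS*, 2022.

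G. Vardi, O. Shamir, and N. Srebro. On margin maximization in linear and ReLU networks. *NeurIPS*, 2022.

G. Vardi, G. Yehudai, and O. Shamir. Gradient methods provably converge to non-robust networks. *NeurIPS*, 2022.

K. Wang and C. Thrampoulidis. Binary classification of Gaussian mixtures: Abundance of support vectors, benign overfitting, and regularization. *SIAM J. Math. Data Sci.*, 4, 2022.

C. Wei, J. Lee, Q. Liu, and T. Ma. Regularization matters: Generalization and optimization of neural nets v.s. their induced kernel. *NeurIPS*, 2019.

## A Proof of Theorem 3

If $\alpha=0$, then $\chi=0$. Eq. 2 then has a unique solution, with $H_1=0$. This proves a), and c) for $\alpha=0$.

Let $0<\alpha<1$. Since
$$\chi'(h)=\frac{\alpha(1-\tanh^2h)}{1-\alpha^2\tanh^2h},$$
the map $\chi$ is strictly increasing and strictly concave on $[0,\infty)$. It satisfies $\chi(0)=0$, $\chi'(0)=\alpha$ and $\chi<\operatorname{artanh}\alpha$. Brouwer's theorem gives a nonnegative solution of Eq. 2. Uniqueness follows from the next lemma, a standard argument for concave monotone maps (Krasnosel'skii, 1964).

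**Lemma 1.** *Let $(F_\ell,H_\ell)_{\ell\le N}$ be nonnegative and satisfy the equations in Eq. 2 for $\ell<N$, with $H_N>0$. Let $(F'_\ell,H'_\ell)_{\ell\le N}$ be nonnegative and satisfy them with "$\le$" in place of "$=$". If $F_1'\le F_1$ and $H_N'\le H_N$, then $F'\le F$ and $H'\le H$.*

*Proof.* The equations show that $H_1,\dots,H_{N-1}$ and $F_2,\dots,F_N$ are positive. Let $r$ be the largest ratio of a primed to an unprimed variable among these, and suppose $r>1$. The variable attaining it equals $\chi(h)$ for some $h>0$. Its primed counterpart is at most $\chi(rh)<r\chi(h)$, a contradiction. □

**Part b).** We have $m_L>0$ for all $L$, and $m_2=2\alpha/(1+\alpha^2)<m_1$. For $L\ge2$, restrict the solution for depth $L+1$ to $\ell\le L-1$. It solves the depth-$L$ equations with a strictly smaller value of $H_{L-1}$. By Lemma 1, none of its variables exceeds the corresponding depth-$L$ variable. The equation for $H_\ell$ then carries the strict inequality down to $H_1$. Thus $m_{L+1}<m_L$, and $\tau_L$ is strictly increasing in $m_L$.

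**Part c).** As $L\to\infty$, each $F_\ell$ and $H_\ell$ decreases to a limit. The limits solve Eq. 2 for all $\ell\ge1$, with $F_1=0$. Their supremum $h$ is finite and satisfies $h\le\chi(3h)$. If $\alpha\le1/3$, this forces $h=0$, so $m_L\to0$.

Now let $\alpha>1/3$. The symmetric matrix $(\alpha^{|i-j|}\mathbb 1_{i\ne j})_{i,j\le N}$ has average row sum tending to $2\alpha/(1-\alpha)>1$. Fix $N$ for which its top eigenvalue exceeds $1$. By continuity, replacing $\alpha$ by some $\alpha'\in(0,\alpha)$ makes that eigenvalue equal to $1$, with a positive eigenvector $(h_j)$. Put
$$F'_\ell=\sum_{j<\ell}(\alpha')^{\ell-j}h_j,\qquad H'_\ell=\sum_{\ell<j\le N}(\alpha')^{j-\ell}h_j .$$
Then $F'_\ell+H'_\ell=h_\ell$, and hence
$$F'_{\ell+1}=\alpha'(2F'_\ell+H'_\ell),\qquad H'_\ell=\alpha'(2H'_{\ell+1}+F'_{\ell+1}),\qquad F_1'=H_N'=0 .$$
Scale the eigenvector so that $\alpha't\le\chi(t)$ at all of these arguments. Lemma 1 gives $H_1\ge H_1'>0$ for every $L>N$, so $\lim_L\tau_L>1$. □

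For $\kappa=0$ and $L=3$, the number $k=\tanh H_1$ solves $k(1+\alpha m_2k)=\alpha(m_2+\alpha k)$. This gives $\sinh 2H_1=4\alpha^2/(1-\alpha^4)$, and hence the value of $\tau_3$ in Section 1.1.

## B Proof of Proposition 1

For $L=1$, the unique optimum is $u=0$, $v=1$. All claims then hold with $\Psi(\zeta)=(\kappa+\zeta_2)/(1+\kappa)$ and $w=1/(1+\kappa)$. Assume $L\ge2$.

The matrix $W_1=[u,\ v/\sqrt{1+\kappa}]$ has squared norm $\mathcal C(a,b)$ and sends $\bar x_\pm=(1,\pm\sqrt{1+\kappa})^T$ to $a$ and $b$. After rescaling $W_1$, our problem is therefore to maximize $\min\{\Phi(\bar x_+),-\Phi(\bar x_-)\}$ subject to $\|W_\ell\|_F\le1$ for all $\ell$.

**Step 1: a chain of $2\times2$ matrices.** Put $c_\pm=(1\pm\alpha)/2$, so that $\sigma(t)=c_+t+c_-|t|$. Let
$$M=\begin{pmatrix}c_+&c_-\\c_-&c_+\end{pmatrix},\qquad \mathcal A=\{\operatorname{diag}(A,B):0\le A\le B,\ A^2+B^2=1\}.$$
Call a vector $(t_1,t_2)$ *sorted* if $0\le t_1\le t_2$. Multiplication by $M$ or by an element of $\mathcal A$ preserves sorted vectors. For sorted $z$, define
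$$U_\ell(z)=\max_{D_\ell,\dots,D_L\in\mathcal A}\ (0,1)\,D_LMD_{L-1}\cdots MD_\ell\,z,\qquad U=U_1(\bar x_+).$$
If a row $\rho$ and a column $z$ are sorted and nonzero, Cauchy–Schwarz gives the following fact.

(∗) Over $A^2+B^2\le1$, the quantity $\rho\operatorname{diag}(A,B)z$ has a unique maximizer. It is the unit vector proportional to $(\rho_1z_1,\rho_2z_2)$, and so gives an element of $\mathcal A$.

Consider a chain attaining $U$. By (∗), $D_L=\operatorname{diag}(0,1)$. For $\ell<L$, write the ratio of first to second entry as $e^{-2F_\ell}$ for the column to the right of $D_\ell$, and as $e^{-2H_\ell}$ for the row to its left. Then (∗) gives $A_\ell/B_\ell=e^{-2(F_\ell+H_\ell)}$.

The matrix $M$ multiplies $(t_2-t_1)/(t_2+t_1)$ by $\alpha$, so it changes a ratio $e^{-2h}$ to $e^{-2\chi(h)}$. Hence $(F,H)$ solves Eq. 2 with the stated boundary values. The maximizing chain is therefore unique. We denote it by $D_\ell^*=\operatorname{diag}(A_\ell,B_\ell)$.

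**Step 2: the margin is at most $U$.** For nonzero vectors $a,b$, let
$$s=\sqrt{\tfrac12(\|a\|\|b\|+\langle a,b\rangle)},\qquad t=\sqrt{\tfrac12(\|a\|\|b\|-\langle a,b\rangle)}.$$
We have $s\le\|a+b\|/2$ and $t\le\|a-b\|/2$, with equality in either if and only if $\|a\|=\|b\|$. Define the *state* of the pair as the sorted vector
$$(S,T)=\mathsf N(s,t):=\big(\min\{s,\sqrt{st}\},\ \max\{t,\sqrt{st}\}\big).$$
The map $\mathsf N$ is coordinatewise monotone. It preserves the product $st$ and replaces the ratio $s/t$ by $\min\{s/t,1\}$.

Follow the images of $\bar x_\pm$ through a network with positive margin. They are nonzero and have $t>0$, because the two outputs have opposite signs. Replacing $(a,b)$ by $(ra,b/r)$ with $r>0$ changes $(s,t)$ neither for this pair nor for its later images. When analyzing one operation, we may thus assume $\|a\|=\|b\|$. Then $u\perp v$, $s=\|u\|$ and $t=\|v\|$.

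*Linear map.* Let $\|W\|_F\le1$, $A=\|Wu\|/s$ and $B=\|Wv\|/t$, with $A=0$ if $s=0$. Orthogonality gives $A^2+B^2\le1$. The new state is coordinatewise at most $\mathsf N(As,Bt)$. We claim that
$$\mathsf N(As,Bt)\le\operatorname{diag}(A',B')\,\mathsf N(s,t)\quad\text{with}\quad A'^2+B'^2\le A^2+B^2,\tag{4}$$
where the last inequality is strict unless $(A',B')=(A,B)$.

If $A=0$, take $(A',B')=(0,B)$. Otherwise define $A',B'$ by equality in the first relation. Then $A'B'=AB$, and $A'/B'$ lies between $1$ and $A/B$. This proves the claim.

*Activation.* With operations taken coordinatewise, the half-sum and half-difference of $\sigma(a),\sigma(b)$ are
$$u'=c_+u+c_-\max(|u|,|v|),\qquad v'=c_+v+c_-\operatorname{sgn}(uv)\min(|u|,|v|).\tag{5}$$
Let $n_+$ and $n_-$ be the norms of this maximum and minimum. Then $n_+^2+n_-^2=s^2+t^2$ and $n_-\le\min\{s,t\}$. Hence $n_++n_-\le s+t$, with equality only if $n_-=\min\{s,t\}$. The new values $s',t'$ satisfy
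$$s'\le c_+s+c_-n_+,\qquad t'\le c_+t+c_-n_-,\qquad s'+t'\le s+t.\tag{6}$$
We deduce that the new state satisfies
$$T'\le c_-S+c_+T,\qquad S'+T'\le S+T.\tag{7}$$

- If $s\le t$, this follows from Eq. 6, from $S'+T'\le s'+t'$, and from $\sqrt{s't'}\le(s+t)/2\le c_-s+c_+t$.
- If $s>t$, then $t'\le t$ and $s't'\le(s+t-t')t'\le st$. Thus $S'\le T'\le\sqrt{st}=S=T$.

A sorted row $\rho$ acts on the new state as $\rho_1(S'+T')+(\rho_2-\rho_1)T'$. So Eq. 7 implies
$$\rho\,(S',T')^T\le\rho M(S,T)^T.\tag{8}$$

Let $z_\ell$ be the state entering $W_\ell$, so that $z_1=\bar x_+$. Eqs. 4 and 8 and (∗) give $U_{\ell+1}(z_{\ell+1})\le U_\ell(z_\ell)$. The output pair has $t=\sqrt{-\Phi(\bar x_+)\Phi(\bar x_-)}$, and this is at most $U_L(z_L)$. The margin is therefore at most $U$.

**Step 3: the equality case.** Let $\varphi:\mathbb R^2\to\mathbb R^2$ be the map in Eq. 5 with scalar arguments. It agrees with $M$ on sorted vectors and commutes with changing the sign of the second coordinate. If $\hat u,\hat v$ are orthonormal and $\hat u=|\hat v|$, a coordinatewise check gives
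$$\sigma(t_1\hat u+t_2\hat v)=\varphi_1(t_1,t_2)\,\hat u+\varphi_2(t_1,t_2)\,\hat v.$$
Such a pair exists in every width at least $2$. Choose one, $(\hat u_\ell,\hat v_\ell)$, for each hidden layer, and let $(\hat u_0,\hat v_0)$ be the standard basis of $\mathbb R^2$. Set
$$W_\ell=A_\ell\hat u_\ell\hat u_{\ell-1}^T+B_\ell\hat v_\ell\hat v_{\ell-1}^T\quad(\ell<L),\qquad W_L=\hat v_{L-1}^T.\tag{9}$$
This network computes
$$\Phi_*(x)=(0,1)\,\varphi\big(D^*_{L-1}\cdots\varphi(D_1^*x)\big)$$
and has margin $U$. This proves a), with $c_*=U^{-2}$.

We now show that every optimal network has the form of Eq. 9. Suppose the layers before some $\ell<L$ have this form. The pair entering $W_\ell$ then has equal norms, and its state is that of the optimal chain.

Optimality gives $U_{\ell+1}(z_{\ell+1})=U_\ell(z_\ell)=U$. Let $\rho$ be a row attaining $U_{\ell+1}(z_{\ell+1})$. By (∗) and uniqueness of the chain, $(A',B')=(A_\ell,B_\ell)$ in Eq. 4. Hence $(A,B)=(A_\ell,B_\ell)$, and $W_\ell$ vanishes on the orthogonal complement of $\hat u_{\ell-1},\hat v_{\ell-1}$.

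Both entries of $\rho M$ are positive, so the state after $W_\ell$ equals $(S,T)=D_\ell^*z_\ell$, where $0<S\le T$. Since $\mathsf N$ preserves products, the bounds on $s$ and $t$ after $W_\ell$ are both attained. The two preactivations thus have equal norms. Their half-sum $u$ and half-difference $v$ are orthogonal, with norms $S$ and $T$.

Eq. 8 is an equality, so one of the inequalities in Eq. 7 is an equality. Either one implies $t'=c_+T+c_-S$:

- In the first case, $s'>t'$ would give $T'=\sqrt{s't'}<(S+T)/2$, which is impossible. So $t'=T'$.
- In the second case, all of Eq. 6 is tight and $n_-=S$.

Since $t'\le\|v'\|$, the triangle inequality for $v'$ in Eq. 5 is tight and $n_-=S$. Therefore $|u|\le|v|$ and $\operatorname{sgn}(uv)|u|=(S/T)v$, that is, $u=(S/T)|v|$. Taking $\hat u_\ell=u/S$ and $\hat v_\ell=v/T$ completes the induction. At the last layer, equality forces $B=1$, and so $W_L=\hat v_{L-1}^T$.

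We obtain two conclusions for every triple of cost $c_*$.

(i) For all $t_1,t_2$, we have $g(t_1u+t_2v)=\Lambda(t_1,t_2):=U^{-1}\Phi_*(t_1,\sqrt{1+\kappa}\,t_2)$.

(ii) The vector $u=U^{-1}A_1\hat u_1$ is determined by the weights of $g$. Indeed, by Eq. 9 the entries of $\hat u_1$ are the column norms of $W_2$.

**Step 4: proof of c).** The function $\Lambda$ is odd in $t_2$. Define
$$\Psi(\zeta)=\Lambda\Big(\zeta_1,\frac{\kappa+\zeta_2}{1+\kappa}\Big).$$
By (∗), replacing every $\varphi$ by $M$ turns $\Lambda$ into the linear form $A_1^2t_1+B_1^2t_2$. So $\Lambda$ equals this form whenever $0\le A_1t_1\le B_1\sqrt{1+\kappa}\,t_2$. Since $A_1/B_1=e^{-2H_1}/\sqrt{1+\kappa}$, this covers the arguments arising from $0\le\zeta_1\le\zeta_2$.

For arbitrary arguments, Eq. 5 gives $|\varphi_2|\le c_-|t_1|+c_+|t_2|$ and $|\varphi_1|+|\varphi_2|\le|t_1|+|t_2|$. Applying the argument for Eq. 8 from the last layer to the first yields $|\Lambda(t_1,t_2)|\le A_1^2|t_1|+B_1^2|t_2|$.

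Put $w=A_1^2+B_1^2/(1+\kappa)$. Its two summands have ratio $e^{-4H_1}=p/q$, so they equal $wp$ and $wq$. Also $B_1^2\kappa/(1+\kappa)=1-w$. This proves c).

**Step 5: proof of b).** For fixed widths, (i), (ii) and compactness give b), where by homogeneity it suffices to test (i) on unit vectors $(t_1,t_2)$. Each assertion involves at most four inputs of $g$. We show that any counterexample can be reproduced in width $20$.

Let $P_\ell$ be the four-column matrix of preactivations at hidden layer $\ell$. The pair $(P_\ell^TP_\ell,\ \sigma(P_\ell)^T\sigma(P_\ell))$ is a sum, over neurons, of vectors in a $20$-dimensional space. By Carathéodory's theorem, it is a nonnegative combination of at most $20$ of them. Rescaling these rows gives a $20$-row matrix $\tilde P_\ell$ with the same two Gram matrices.

Thus $\tilde P_\ell=O_\ell P_\ell$ and $\sigma(P_\ell)=O_\ell'\sigma(\tilde P_\ell)$ for matrices of operator norm at most one. With $O_L=1$, the weights $O_{\ell+1}W_{\ell+1}O'_\ell$ define an element of $\mathcal G$. It has the same four outputs, and its four inputs have the same Gram matrix as before. Hence the value of $\varepsilon'$ for width $20$ works for all widths. □

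## C Proof of Proposition 2

**Setup.** Rotate so that $\mu=\sqrt{\kappa/n}\,e_1$. Let $X\in\mathbb R^{d\times n}$ be the data matrix, $\psi\in\mathbb R^n$ its first row, and $\mathbf y$ the vector of labels. Then
$$K=X^TX=\psi\psi^T+G,$$
where $G$ is Wishart with $d-1$ degrees of freedom and scale $I/d$, independent of $(\mathbf y,\psi)$. Standard Gaussian tail and singular value bounds show that w.h.p.
$$|\mathbf 1^T\mathbf y|\le n^{2/3},\quad \|\psi-\sqrt{\kappa/n}\,\mathbf y\|\le2\delta,\quad \|\psi\|_\infty\le C\beta/\sqrt n,\quad \|G-I\|\le7\delta.\tag{10}$$
We condition on $(\mathbf y,\psi)$ satisfying the first three bounds. The fourth then gives $\|K-K_0\|\le C\delta$, where $K_0=I+\kappa\mathbf y\mathbf y^T/n$.

Let $\mathcal Z$ be the set of matrices $Z=[z_1,\dots,z_n]$ for which some $g\in\mathcal G$ satisfies $y_ig(z_i)\ge1$ for all $i$. This set is closed and does not depend on $G$. The least value of $\|W\|_F^2$ subject to $WX=Z$ is
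$$J(Z)=\operatorname{tr}(ZK^{-1}Z^T),$$
attained only at $W=ZK^{-1}X^T$. Put $V=\min_{\mathcal Z}J$.

By homogeneity and the AM–GM inequality, a max-margin network minimizes $\prod_\ell\|W_\ell\|_F$ among feasible networks. Rescaling its layers therefore gives $\Phi(x)=g(ZK^{-1}X^Tx)$ with $g\in\mathcal G$ and $J(Z)=V$.

A subscript $-i$ denotes deletion of sample $i$. Put $k_i=X_{-i}^Tx_i$ and $r_i=K_{-i}^{-1}k_i$. With $i$ listed last,
$$K^{-1}=\begin{pmatrix}K_{-i}^{-1}&0\\0&0\end{pmatrix}+(K^{-1})_{ii}\begin{pmatrix}-r_i\\1\end{pmatrix}\begin{pmatrix}-r_i\\1\end{pmatrix}^T .$$
Hence $J(Z)=J_{-i}(Z_{-i})+(K^{-1})_{ii}\|z_i-Z_{-i}r_i\|^2$, and in particular $V\ge V_{-i}$. At a minimizer, $z_i$ is a nearest point to $Z_{-i}r_i$ in the set $\{z:y_ig(z)\ge1\}$. Since $g$ is continuous,
$$y_i\Phi(x_i)=\max\{1,\ y_i\,g(Z_{-i}r_i)\}.\tag{11}$$

Let $\Pi$ be the orthogonal projection onto $\{\mathbf 1,\mathbf y\}^\perp$, in dimension $n$ or $n-1$ as appropriate.

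**Lemma 2.** *Assume Eq. 10. Suppose $g\in\mathcal G$, $y_ig(z_i)\ge1$ for all $i$, and $J(Z)\le V+\sqrt n$. Write $Z=u\mathbf 1^T+v\mathbf y^T+Z\Pi$. Then*
$$\|Z\|_F^2\le Cn,\qquad \|u\|+\|v\|\le C,\qquad \|Z\Pi\|_F=o(\sqrt n),$$
*and $(g,u,v)$ satisfies Eq. 3 with $\varepsilon=o(1)$. The same holds after deleting sample $i$, where the last bound in Eq. 10 is needed only for $G_{-i}$.*

*Proof.* We have
$$J(Z)=(1+O(\delta))\Big(\|Z\|_F^2-\frac{\kappa}{1+\kappa}\frac{\|Z\mathbf y\|^2}{n}\Big).$$
Using the two vectors of an optimal triple as columns gives $V\le(c_*+o(1))n$. The first two bounds follow.

Let $\mathsf a,\mathsf b$ be independent, uniformly chosen columns from the positive and negative classes. Their means are $u+v$ and $u-v$. By the balance of the labels and Jensen's inequality,
$$\frac{J(Z)}n=\frac{\mathbb E\|\mathsf a\|^2+\mathbb E\|\mathsf b\|^2}2-\frac{\kappa}{1+\kappa}\Big\|\mathbb E\frac{\mathsf a-\mathsf b}2\Big\|^2+o(1)\ge\mathbb E\,\mathcal C(\mathsf a,\mathsf b)-o(1).$$
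The nonnegative excess $\Delta=\mathcal C(\mathsf a,\mathsf b)-c_*$ therefore has mean $o(1)$.

Fix a pair $(a_0,b_0)$ with excess $o(1)$. For each fixed $\varepsilon>0$ and large $n$,
$$\|\mathsf a+\mathsf b-a_0-b_0\|^2\le4\varepsilon^2+C_\varepsilon\Delta .$$
Indeed, if $\Delta\le\varepsilon'$ we use Proposition 1b), and otherwise we bound the left side by $C(1+\Delta)$. By independence, the variances of $\mathsf a$ and $\mathsf b$ sum to $o(1)$. This is the bound on $Z\Pi$.

Some pair of columns then has excess $o(1)$ and lies within $o(1)$ of $(u+v,u-v)$. Proposition 1b) and the Lipschitz property of $g$ give Eq. 3. Deleting a sample affects only the $o(1)$ terms. □

The next lemma replaces convexity. It uses only that $\mathcal Z$ is closed, is independent of $G$, and contains a matrix of squared norm $O(n)$.

**Lemma 3** (noise feature)**.** *Let $\eta\sim N(0,I_n/d)$ be independent of the data. W.h.p. over $G$, with probability at least $0.9$ over $\eta$,*
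$$\|ZK^{-1}\eta\|^2\le40\,\delta\,\big(J(Z)-V+1\big)\qquad\text{for all }Z\in\mathcal Z .$$

*Proof.* Set $t=1/(20\delta)$, $G'=G+t\eta\eta^T$ and $K'=K+t\eta\eta^T$. Let $Z'$ minimize $\operatorname{tr}(ZK'^{-1}Z^T)$ over $\mathcal Z$, chosen measurably as a function of $G'$. Let $V'\le V$ be the minimum.

Let $\mathcal E$ be the event that $\|G-I\|\le7\delta$ and $\|\eta\|\le2\delta$. It has probability $1-o(1)$. On it, $t\|\eta\|^2\le\delta/5$ and $\|G'-I\|\le8\delta$. Evaluating $J$ at $Z'$ and using the Sherman–Morrison formula gives, on $\mathcal E$,
$$V-V'\le\frac{t\|Z'K'^{-1}\eta\|^2}{1-t\eta^TK'^{-1}\eta}\le2t\|Z'K'^{-1}\eta\|^2.\tag{12}$$

The density of $G$ is proportional to $(\det G)^{(d-n-2)/2}e^{-d\operatorname{tr}G/2}$. Given $G'$, the density of $\eta$ is therefore proportional to
$$\big(1-t\,\eta^TG'^{-1}\eta\big)_+^{(d-n-2)/2}\exp\big(\tfrac d2(t-1)\|\eta\|^2\big).$$
This density is even and supported on an ellipsoid. If $\|G'-I\|\le8\delta$, the Hessian of its negative logarithm is at least
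$$(d-n-2)\,t\,G'^{-1}-d(t-1)I\ \succeq\ d(1-9t\delta)I\ \succeq\ \tfrac d2I .$$

By the inequality of Brascamp and Lieb (1976), a density $e^{-f}$ on a convex set with $\nabla^2f\succeq cI$ has covariance at most $I/c$. Thus, for such $G'$,
$$\mathbb E\big[\|Z'K'^{-1}\eta\|^2\mid G'\big]\le\tfrac2d\|Z'K'^{-1}\|_F^2\le\tfrac4dV'\le C\delta^2 .$$
With Eq. 12, this gives $\mathbb E[(V-V')\mathbb 1_{\mathcal E}]\le C\delta$. So $\mathcal E\cap\{V-V'\le1\}$ has probability $1-o(1)$. W.h.p. over $G$, its conditional probability is at least $0.9$.

On this event, every $Z\in\mathcal Z$ satisfies
$$V-1\le V'\le J(Z)-\frac{t\|ZK^{-1}\eta\|^2}{1+t\eta^TK^{-1}\eta}\le J(Z)-\frac t2\|ZK^{-1}\eta\|^2 .$$
Rearranging proves the lemma. □

**Proof of Proposition 2.** Fix $X_{-i}$ with $\|G_{-i}-I\|\le7\delta$. The vector $k_i$ is then Gaussian. Its mean $\psi_i\psi_{-i}$ has norm at most $C\beta/\sqrt n$, and its covariance is $G_{-i}/d\preceq2I/d$. For any seminorm $\nu$ determined by $X_{-i}$, Jensen's inequality and Gaussian concentration give, with probability at least $1-n^{-2}$,
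$$\nu(k_i)\le2\,\mathbb E_\eta\,\nu(\eta_{-i})+C\operatorname{Lip}(\nu)\,\beta/\sqrt n.\tag{13}$$
Below we use boundedly many seminorms for each $i$. W.h.p., all these instances of Eq. 13 hold together with Eq. 10 and Lemma 3. We work on that event.

**Step 1: every minimizer is a leave-one-out near-minimizer.** Let $Y\in\mathcal Z_{-i}$ satisfy $J_{-i}(Y)\le V_{-i}+\sqrt n$. By Lemma 2, it has a column of class $y_i$ with norm at most $C$. Copying this column into position $i$ gives $\widehat Y\in\mathcal Z$ with
$$J(\widehat Y)\le J_{-i}(Y)+C(1+\|Yr_i\|)^2.\tag{14}$$

Take for $Y$ a minimizer of $J_{-i}$, chosen as a function of $X_{-i}$. Since $\|YK_{-i}^{-1}\|_F\le C\sqrt n$, Eq. 13 gives $\|Yr_i\|\le C\beta$. Hence $V\le V_{-i}+C_0\beta^2$ for a constant $C_0$. Every minimizer $Z$ of $J$ therefore has $Z_{-i}$ in the set
$$\mathcal N_i=\{Y\in\mathcal Z_{-i}:J_{-i}(Y)\le V_{-i}+C_0\beta^2\}.$$
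This set is determined by $X_{-i}$. Lemma 2 applies to all of its elements, because $\beta^2\le\log n$.

**Step 2: near-minimizers cannot correlate with fresh noise.** Define
$$\nu_i(k)=\sup_{Y\in\mathcal N_i}\|YK_{-i}^{-1}k\|,\qquad\omega_i=\mathbb E_\eta\,\nu_i(\eta_{-i}).$$
The seminorm $\nu_i$ is $C\sqrt n$-Lipschitz. Eq. 13 gives $\|Yr_i\|\le2\omega_i+C\beta$ for all $Y\in\mathcal N_i$. By Eq. 14 and $V\ge V_{-i}$,
$$J(\widehat Y)-V\le C(\omega_i+\beta)^2 .$$

Write $\hat z_i$ for the added column. The block formula for $K^{-1}$ gives
$$\widehat YK^{-1}\eta=YK_{-i}^{-1}\eta_{-i}+(K^{-1})_{ii}\,(\hat z_i-Yr_i)\,(\eta_i-r_i^T\eta_{-i}).$$
Since $\|r_i\|\le C$, the last factor is at most $C/\sqrt d$ in absolute value with probability at least $0.9$. Combining this with Lemma 3, we have with probability at least $0.8$ over $\eta$ that
$$\nu_i(\eta_{-i})\le C\sqrt\delta\,(\omega_i+\beta).$$
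The left side has standard deviation at most $C\delta$, by the Gaussian Poincaré inequality. So its mean satisfies $\omega_i\le C\sqrt\delta(\omega_i+\beta)+C\delta$. As $\delta\to0$, we get $\omega_i=o(\beta)$ for all $i$.

**Step 3: only the class means matter.** Consider the seminorm
$$k\mapsto\sup_{Y\in\mathcal N_i}\|Y\Pi K_{-i}^{-1}k\|.$$
By Lemma 2, it is $o(\sqrt n)$-Lipschitz. Its mean at $\eta_{-i}$ is at most $\omega_i+C\delta$, because $I-\Pi$ has rank two and $\|Y\|_F\le C\sqrt n$. Eq. 13 gives $\|Y\Pi r_i\|=o(\beta)$ on $\mathcal N_i$. With $u,v$ defined from $Y$ as in Lemma 2,
$$Yr_i=(\mathbf 1^Tr_i)\,u+(\mathbf y_{-i}^Tr_i)\,v+o(\beta).$$

The vectors $K_{-i}^{-1}\mathbf 1-\mathbf 1$ and $K_{-i}^{-1}\mathbf y_{-i}-\mathbf y_{-i}/(1+\kappa)$ are determined by $X_{-i}$ and have norm $o(\sqrt n)$. By Eq. 13, their inner products with $k_i$ are $o(\beta)$. Eq. 10 also gives $\sum_{j\ne i}\langle x_j,\mu\rangle=o(1)$ and $\sum_{j\ne i}y_j\langle x_j,\mu\rangle=\kappa+o(1)$. Therefore
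$$\mathbf 1^Tr_i=\zeta_1^{(i)}+o(\beta),\qquad \mathbf y_{-i}^Tr_i=y_i\,\frac{\kappa+\zeta_2^{(i)}}{1+\kappa}+o(\beta).$$
Both left sides are $O(\beta)$, again by Eq. 13.

Now take $Y=Z_{-i}$ and the map $g$ of a max-margin network. Lemma 2 gives $y_ig(Z_{-i}r_i)=\Psi(\zeta^{(i)})+o(\beta)$. Eq. 11 completes the proof. □

## D Proof of Theorems 1 and 2

Both proofs use two bounds for a centered Gaussian $\zeta\in\mathbb R^2$ with covariance
$$\Sigma=\delta^2\big(\operatorname{diag}(1,1+\kappa)+o(1)\big).\tag{15}$$
Each of $\pm p\zeta_1\pm q\zeta_2$ has variance $(\tau_L/2+o(1))\delta^2$. So for $t\ge0$,
$$\Pr(p|\zeta_1|+q|\zeta_2|\ge t)\le4\exp\Big(-(1-o(1))\frac{t^2}{\tau_L\delta^2}\Big).\tag{16}$$

Let $\zeta^\circ=(2/\tau_L)\,(p,(1+\kappa)q)$. Proposition 1c) gives $\Psi(t\zeta^\circ)=1+w(t-1)$ for $t\ge0$. For a centered ball $B$, symmetry gives $\Pr(\zeta\in z+B)\ge e^{-z^T\Sigma^{-1}z/2}\Pr(\zeta\in B)$. Hence, whenever $r/\delta\to\infty$,
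$$\Pr(\|\zeta-t\zeta^\circ\|\le r)\ge\frac12\exp\Big(-(1+o(1))\frac{t^2}{\tau_L\delta^2}\Big).\tag{17}$$

**Proof of Theorem 1.** Condition on $y_i$ and on the other samples. If those samples obey the label and Gram matrix bounds implied by Eq. 10, then $\zeta^{(i)}$ is centered Gaussian with covariance as in Eq. 15. Since $\lambda^2/(\tau_L\delta^2)=\log n$, Eq. 16 and a union bound give, w.h.p.,
$$\max_i\Psi(\zeta^{(i)})\le1+w(\lambda-1)+o(\lambda).$$

For the lower bound, let $I$ consist of the first $\lfloor n/\log n\rfloor$ indices. For $i\in I$, the terms of $\zeta^{(i)}$ with $j\in I$ have total conditional variance $O(|I|/d)$. W.h.p. they contribute $O(\delta)=o(\lambda)$ for all $i\in I$.

Given the samples outside $I$, the remaining parts of the vectors $\zeta^{(i)}$, $i\in I$, are independent Gaussians. W.h.p. their covariance satisfies Eq. 15. Fix $\varepsilon_1\in(0,1)$. By Eq. 17, each lies within $\varepsilon_1\lambda$ of $(1-\varepsilon_1)\lambda\zeta^\circ$ with probability at least $n^{-(1-\varepsilon_1)^2-o(1)}$. W.h.p., at least one of them does.

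Since $\Psi$ is Lipschitz and $\varepsilon_1$ is arbitrary, we obtain $\max_i\Psi(\zeta^{(i)})=1+w(\lambda-1)+o(\lambda)$. Proposition 2 and $\beta=O(1+\lambda)$ now prove the theorem. □

**Proof of Theorem 2.** In case a), Theorem 1 gives $R=\{x:|\Phi(x)|=1\}$. By homogeneity, this set meets each ray from the origin at most once. It is therefore Lebesgue null.

For b) and c), fix a training set satisfying Eq. 10 and the conclusion of Theorem 1. Write $\Phi(x)=g(ZK^{-1}X^Tx)$ and decompose $Z$ as in Lemma 2. Put
$$h_1=XK^{-1}\mathbf 1,\qquad h_2=(1+\kappa)XK^{-1}\mathbf y,\qquad E=Z\Pi K^{-1}X^T .$$
By Eq. 10, the Gram matrix of $h_1,h_2$ is $n(\operatorname{diag}(1,1+\kappa)+o(1))$. We also have
$$\langle h_1,\mu\rangle=o(1),\qquad\langle h_2,\mu\rangle=\kappa+o(1),\qquad\|E\|_F=o(\sqrt n).$$

For a fresh sample $x=y\mu+\xi$, the vector $\zeta=(\langle h_1,\xi\rangle,\ y\langle h_2,\xi\rangle)$ satisfies Eq. 15 given $y$. Lemma 2 yields
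$$|y\Phi(x)-\Psi(\zeta)|\le o(1+\|\zeta\|)+\|E\xi\|.$$
By Gaussian concentration, for all fixed $\varepsilon_1,C_1>0$ and large $n$,
$$\Pr\big(|y\Phi(x)-\Psi(\zeta)|>\varepsilon_1\big)\le e^{-C_1/\delta^2}.\tag{18}$$

*Upper bound in b).* We have $R\subseteq\{|\Phi|\ge1\}$. Apply Eq. 18, Proposition 1c), and Eq. 16 with $t=1-\varepsilon_1/w$. Letting $\varepsilon_1\to0$ gives
$$\Pr_{\mathcal D}(R)\le\exp\big(-(1-o(1))/(\tau_L\delta^2)\big).$$

*Lower bound in b).* Theorem 1 gives $\Gamma\ge1+c$ for some $c>0$ depending on $\varepsilon$. Fix $t>1$ with $w(t-1)<c$. On a sufficiently small fixed ball around $t\zeta^\circ$, the function $\Psi$ takes values in a compact subset of $(1,1+c)$. Eqs. 17 and 18 give
$$\Pr_{\mathcal D}(R)\ge\exp\big(-(t^2+o(1))/(\tau_L\delta^2)\big).$$
Letting $t\downarrow1$ proves b), since $\delta^2=n/d$.

*Part c).* If $\kappa>0$, then $\Psi(0)=1-w>0$. Since $\zeta\to0$ in probability, Eq. 18 shows that $y\Phi(x)>0$ with probability $1-o(1)$. □
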